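# Learning Kernel Regression Models over Factorized Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study kernel ridge regression over a training dataset defined by a join. The join has $m$ tuples and a factorization of size $s$, which can be exponentially smaller. We show that, for every shift-invariant kernel given only as a black box, a $(1+\varepsilon)$-optimal model can be learned in time near-linear in $s$ and polynomial in $\log m$, $1/\varepsilon$, the number of attributes, and the effective dimension $d$ of the learning problem. The algorithm is randomized and uses unit-cost real arithmetic.

The result holds for the larger class of kernels whose Gram matrix on a fragment of the factorization does not depend on how the fragment is completed to join tuples. For constant $\varepsilon$ and logarithmically many attributes, the algorithm makes $\tilde O(sd^3)$ kernel evaluations. We prove that $\Omega(sd^3)$ are needed to find a sparse model for this larger class. For explicit product kernels, including the Gaussian kernel, a second algorithm has leading term $\tilde O(sd^2)$. Without a bound on $d$, approximating the optimum is NP-hard, already for the Gaussian kernel over star joins.

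## 1. INTRODUCTION

Training data usually comes from a join, and a join can be far larger than the tables it is built from. Schleich, Olteanu, and Ciucanu [1] showed that linear regression need not pay for this blow-up. Their system **F** computes the cofactor matrix in one pass over a factorized join and then trains without touching the data again.

Their paper also identifies two obstacles to nonlinear models. (1) A basis function that mixes features from several tables is handled by adding the projection of the join onto its arguments to the database [1, Theorem 3.4 and its proof]. For a radial function of all attributes, that projection is the flat join. (2) Their conclusion regards it as necessary that the derivatives of the objective be expressible by sums and products that distribute over the factorization.

Later work overcame the first obstacle for polynomials of fixed degree [3]. General kernel methods, such as Gaussian process regression, meet both. They use infinitely many basis functions, each of which may depend on every feature, and the kernel need not decompose along the tables. The flat algorithms of [11, 12] read all $m$ tuples. Algorithms that start from uniform samples [13] use on the order of $\min(m,m/\lambda)$ tuples for a normalized kernel and regularization parameter $\lambda$. This is again $m$ when $\lambda$ is a constant noise variance.

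The main contribution of this paper is an algorithm that approximately learns such models at a cost near-linear in the size of the factorization and polynomial in the *effective dimension* $d$. This is the usual count of the degrees of freedom of a kernel model, and it also governs the flat algorithms.

Our key observation is that a symmetry can take the place of distributivity. A fragment of the factorization occurs in exponentially many contexts, and a shift-invariant kernel sees the same geometry in each of them. We can therefore decide which tuples of the fragment matter by inspecting a single context.

We prove the following results. The algorithms are randomized and their costs are counted in real arithmetic.

- **K/BB** needs only kernel evaluations. It applies to every kernel of bounded *distortion* (Definition 3.2), and in particular to every shift-invariant kernel. With $n$ attributes it makes $\tilde O(sd^3n^4/\varepsilon^4)$ evaluations (Theorem 3.4).
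- **K/SEP** applies to explicit sums of $r$ products and takes time $\tilde O(r^2d^2(s+nd/\varepsilon^2))$ (Theorem 3.5). For the Gaussian kernel, the leading term is the flat bound $\tilde O(md^2)$ of [11] with $s$ in place of $m$.
- For a fixed join query and a shift-invariant kernel or such an explicit sum, the cost is $\tilde O(|\mathbf D|^{subw(Q)})$ times a polynomial in $d$, $r$ and $1/\varepsilon$ (Corollary 3.6). The submodular width $subw$ is at most the exponent $fhtw$ that [1] obtains for linear models.
- The bound $sd^3$ is optimal for finding sparse models with black-box kernels of distortion one (Theorem 6.1). The problem becomes NP-hard if we drop the bound on $d$ (Theorem 6.2), or if we keep it and switch to the logistic loss (Proposition 6.3).

All proofs are in Appendix A.

## 2. FACTORIZED JOINS AND KERNELS: A PRIMER

**Example 2.1.** The join of Flat(Zip, Area, Price) and School(Zip, Rating) can be written as $\bigcup_z\langle z\rangle\times F_z\times R_z$. Here $F_z$ is the union of the (area, price) pairs for zipcode $z$, and $R_z$ is the union of its ratings. A *context* of the fragment $F_z$ is a pair $(z,u)$ with $u\in R_z$. Every context completes every tuple of $F_z$ to a join tuple. □

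A *factorization* $E$ over $n$ attributes is a rooted directed acyclic graph with three kinds of nodes:

- value nodes $\langle A:a\rangle$;
- binary products, whose children have disjoint schemas;
- unions, whose children have equal schemas.

Each node $g$ represents a nonempty bag $[\![g]\!]$. The root represents the training dataset $J$, which has $m$ tuples. The size $s$ counts nodes and edges.

A *derivation* starts at the root and follows one child of each union and both children of each product. Derivations correspond to the tuples of $J$. A *context* of $g$ is the part outside $g$ of a derivation through $g$. The derivations through $g$ are exactly the pairs $(a,c)$ of a tuple $a\in[\![g]\!]$ and a context $c$.

We require the nodes to be arranged in $L=O(n)$ nonempty *layers*, so that children lie in earlier layers than their parents and no derivation has two nodes in the same layer. The factorizations over d-trees used in [1] have this form, with or without caching. For each variable, take one layer for its values, one for each binary product with a child, and one for its unions. A fixed join query $Q$ on a database $\mathbf D$ has such a factorization of size $O(|\mathbf D|^{fhtw(Q)})$, computable in that time up to logarithmic factors [2].

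In a *weighted bag* $P$, each tuple $t$ has a weight $w_t>0$, and $w(P)$ is the total weight. Products multiply weights. All weights in $J$ are 1.

A *kernel* $k$ is a positive semidefinite function on pairs of tuples. It typically ignores the keys and the label. Its Hilbert space $\mathcal H$ has feature vectors $\phi(t)=k(t,\cdot)$ with $f(t)=\langle f,\phi(t)\rangle$. The analogue of the cofactor matrix is the operator
$$\Sigma_P=\sum_{t\in P}w_t\,\phi(t)\phi(t)^*.$$
It has the same nonzero eigenvalues as the matrix $[\sqrt{w_tw_{t'}}\,k(t,t')]_{t,t'\in P}$. We regard all such operators as acting on the span of $\{\phi(t):t\in J\}$, which has dimension at most $m$.

For $X\succeq0$ and $\nu>0$, the *effective dimension* is $d_\nu(X)=\operatorname{tr}X(X+\nu I)^{-1}$. We use the following standard facts.

**Proposition 2.2.** *The function $d_\nu$ is monotone, concave and subadditive on positive semidefinite matrices. It satisfies $d_\nu(X)\le\min(\operatorname{rank}X,\operatorname{tr}X/\nu)$. Also, $d_{\nu/\alpha}(X)=d_\nu(\alpha X)$, and this is at most $\alpha\,d_\nu(X)$ for $\alpha\ge1$.*

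## 3. LEARNING KERNEL MODELS OVER FACTORIZED JOINS

One attribute holds the label $y_t$. For $\lambda>0$, we want to minimize over $f\in\mathcal H$ the objective
$$\mathrm{Obj}(f)=\mathcal L_J(f)+\lambda\|f\|^2,\qquad\text{where}\quad\mathcal L_P(f)=\sum_{t\in P}w_t\,(f(t)-y_t)^2 .$$
Its minimum is OPT. Like **F**, we separate the pass over the data from the optimization. Our summary is an *$\varepsilon$-coreset*, that is, a weighted bag $S$ of tuples from $J$ with
$$|\mathcal L_S(f)-\mathcal L_J(f)|\le\varepsilon\,\mathrm{Obj}(f)\qquad\text{for all }f\in\mathcal H.\tag{1}$$

**Proposition 3.1.** *Let $S$ be an $\varepsilon$-coreset with $\varepsilon<1$.*

1. *The minimum of $\mathcal L_S(f)+\lambda\|f\|^2$ lies in $(1\pm\varepsilon)\mathrm{OPT}$. Its minimizer $\hat f$ has $\mathrm{Obj}(\hat f)\le\frac{1+\varepsilon}{1-\varepsilon}\mathrm{OPT}$ and is found by solving a linear system of order $|S|$.*
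2. *$S$ is also an $\varepsilon$-coreset for every $\lambda'\ge\lambda$ and every kernel $k'$ such that $k-k'$ is positive semidefinite on $J$.*

The second property supports model selection. Given kernels $k_i$ on the individual attributes, a coreset for $\prod_i(1+k_i)$ serves $\prod_{i\in U}(1+k_i)$ for all feature sets $U$ at once.

Our **first insight** is that it suffices for the kernel to treat all contexts of a fragment alike.

**Definition 3.2.** For a node $g$ and a context $c$ of $g$, let $K_{g,c}=[k((a,c),(a',c))]_{a,a'\in[\![g]\!]}$. The kernel has *distortion* at most $\gamma\ge1$ on $E$ if $K_{g,c}\preceq\gamma K_{g,c'}$ for every node $g$ and all contexts $c,c'$ of $g$.

The definition compares tuples within one context. It does not prescribe how the kernel relates different contexts.

**Proposition 3.3.** *The following hold on every factorization.*

1. *A kernel of the form $\Psi(\Delta_1(t_1,t'_1),\dots,\Delta_n(t_n,t'_n))$ has distortion 1 if each $\Delta_i(v,v)$ is independent of $v$.*
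2. *The kernel $(1+\langle x,x'\rangle)^p$ has distortion at most $(1+R^2)^p$ if all feature vectors $x$ have norm at most $R$.*

Taking $\Delta_i(v,v')=v-v'$ gives all shift-invariant kernels, with any anisotropy and any smoothness. Taking equality tests gives all dot-product kernels on one-hot encodings, including the tangent kernels of fully connected neural networks on such inputs.

Our **second insight** is that no fragment is harder than the whole dataset. Once the regularizer is divided by the total weight of its contexts, the effective dimension of a fragment is at most that of the join (Lemma 4.3, stated there for general $\gamma$). This keeps every intermediate sample small.

In the theorems below, $0<\varepsilon\le1/2$, and we are given a number $\kappa\ge\lambda$ with $k(t,t)\le\kappa$ on $J$. The notation $\tilde O$ hides factors polylogarithmic in $m$, $s$ and $\kappa\gamma/\lambda$. Note that $\log m=O(n\log s)$. The algorithms are not told $d$.

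**Theorem 3.4.** *Let $k$ be a kernel given by an evaluation oracle, with a known distortion bound $\gamma$ on $E$, and let $d=1+d_{\lambda/\gamma^2}(\Sigma_J)$. With probability at least $0.9$, K/BB returns an $\varepsilon$-coreset of size $\tilde O(d/\varepsilon^2)$ using*
$$\tilde O(s\,d^3n^4/\varepsilon^4)\text{ kernel evaluations and }\tilde O(s\,d^4n^4/\varepsilon^4)\text{ other operations.}$$

Call $k$ *$r$-separable* if it is given as $k(t,t')=\sum_{l=1}^r\prod_{i=1}^nk_{l,i}(t_i,t'_i)$, where the $k_{l,i}$ are arbitrary real functions that can be evaluated in unit time.

**Theorem 3.5.** *Let $k$ be an $r$-separable kernel, and let $d=1+d_\lambda(\Sigma_J)$. With probability at least $0.9$, K/SEP returns an $\varepsilon$-coreset of size $\tilde O(d/\varepsilon^2)$ using $\tilde O(r^2d^2(s+nd/\varepsilon^2))$ operations. The distortion plays no role in this bound.*

Both proofs give more than (1). For any function $\rho$ from tuples to $[0,1]$ that is fixed in advance, the output also satisfies, within the same probability bound,
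$$\Big|\sum_{t\in S}w_t\rho(t)(f(t)-y_t)^2-\sum_{t\in J}\rho(t)(f(t)-y_t)^2\Big|\le\varepsilon\,\mathrm{Obj}(f)\quad\text{for all }f.\tag{2}$$
This lets us use overlapping factorizations and correct for the overlap afterwards.

**Corollary 3.6.** *Fix a join query $Q$, let $J=Q(\mathbf D)$, and let $d=1+d_\lambda(\Sigma_J)$. For a kernel as in Proposition 3.3(1), a model with objective at most $(1+\varepsilon)\mathrm{OPT}$ can be learned with probability $0.9$ using $\tilde O(|\mathbf D|^{subw(Q)})\cdot\mathrm{poly}(d/\varepsilon)$ operations and kernel evaluations. The same holds for $r$-separable kernels with $\mathrm{poly}(rd/\varepsilon)$.*

**Example 3.7.** Take $k=e^{-\|x-x'\|^2/2}$. Suppose the feature vectors lie in $b$ unit balls, each inside an affine subspace of constant dimension $e$. Center one ball at the origin and expand $e^{\langle x,x'\rangle}$. The terms of degree below $p$ contribute rank at most $p^e$, and the others contribute trace at most $2m/p!$. Proposition 2.2 gives $d=O(b\log^e(2+m/\lambda))$.

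For constant $b$ and $\varepsilon$, Gaussian kernel regression over a fixed acyclic join thus takes near-linear time in the database size. The algorithms do not need to know the balls or the subspaces. □

## 4. K/BB: SAMPLING IN ONE CONTEXT PER NODE

### 4.1 Scores and Resampling

This subsection recalls tools for flat data [10, 11, 13, 14] in the form we need.

Fix $\rho$ as in (2), and let $\Sigma^\rho_P=\sum_{t\in P}w_t\rho(t)\phi(t)\phi(t)^*$. We call $S$ an *$(\eta,\nu)$-approximation* of $P$ if
$$\pm(\Sigma_S-\Sigma_P)\preceq\eta(\Sigma_P+\nu I)\quad\text{and}\quad\pm(\Sigma^\rho_S-\Sigma^\rho_P)\preceq\eta(\Sigma_P+\nu I).$$
For a fixed $\nu$, approximations with errors $\eta$ and $\eta'$ compose to one with error $(1+\eta)(1+\eta')-1$.

As in [1], we treat the label as one more feature. Unless all labels are zero, scale them so that $\max|y_t|=1$. This does not affect (1) or (2). Define
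$$k^+(t,t')=k(t,t')+2\kappa(1+y_ty_{t'}).$$

**Lemma 4.1.** *An $(\varepsilon/2,\lambda)$-approximation of $J$ for $k^+$ satisfies (1) and (2) for $k$. Passing from $k$ to $k^+$ changes the distortion bound to $\max(\gamma,2)$, and it adds at most 2 to $r$ and to each effective dimension.*

By Proposition 2.2, these changes affect our bounds only by constant factors. Both algorithms therefore work with $k^+$, and in their description and analysis $k$, $\gamma$, $r$ and $d$ refer to it. In particular, $0<k(t,t)\le5\kappa$. With $\gamma=1$ in the case of K/SEP, set
$$h=\Big\lceil\log_2\frac{500\,m\kappa\gamma}{\lambda}\Big\rceil,\qquad\delta=\frac1{100(s+1)(h+2)},\qquad\beta(\eta)=\frac3{\eta^2}\ln\frac{4m}\delta .$$

The *score* of $t\in P$ with respect to a weighted bag $S$ is
$$\sigma_{S,\nu}(t)=w_t\langle\phi(t),(\Sigma_S+\nu I)^{-1}\phi(t)\rangle=\frac{w_t}\nu\Big(k(t,t)-k_S(t)^\top(K_S+\nu D_S^{-1})^{-1}k_S(t)\Big).\tag{3}$$
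Here $K_S$ is the Gram matrix of $S$, $D_S$ is the diagonal matrix of its weights, and $k_S(t)=(k(z,t))_{z\in S}$. The second equality is the Woodbury identity.

Scores are always positive. The *ridge leverage scores* of $P$ are $\tau_\nu=\sigma_{P,\nu}$. They sum to $d_\nu(\Sigma_P)$, and the Cauchy–Schwarz inequality gives
$$w_t\,\phi(t)\phi(t)^*\preceq\tau_\nu(t)\,(\Sigma_P+\nu I).\tag{4}$$

To *resample $P$ with accuracy $\eta$*, put $Z=\sum_{t\in P}\sigma_{S,\nu}(t)$ and $R=\lceil3Z\beta(\eta)\rceil$. Draw $R$ tuples independently with probabilities $\sigma_{S,\nu}(t)/Z$, and give each draw the weight $w_tZ/(R\,\sigma_{S,\nu}(t))$.

**Lemma 4.2.** *If $S$ is a $(1/2,\nu)$-approximation of $P$, then $\frac23\tau_\nu\le\sigma_{S,\nu}\le2\tau_\nu$, and so $Z\le2d_\nu(\Sigma_P)$. Resampling with accuracy $\eta\le1$ then yields an $(\eta,\nu/2)$-approximation of $P$ with probability at least $1-\delta$.*

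The procedure **halve**$(P,\nu)$ starts with $S=\emptyset$ at level $2^h\nu$. It then repeats $h$ times: replace $S$ by a resampling of $P$ with accuracy $1/2$, and halve the level.

If $\operatorname{tr}\Sigma_P\le2^h\nu$, the empty bag is a $(1/2,2^h\nu)$-approximation. Unless a round fails, the procedure then ends with a $(1/2,\nu)$-approximation. Every sample has size $\tilde O(d')$, where $d'=1+d_\nu(\Sigma_P)$. After merging repeated draws it also has size at most $|P|$. For an explicit list $P$, all rounds and the final scores therefore cost $\tilde O(|P|d')$ evaluations and $\tilde O(|P|d'^2)$ operations.

### 4.2 Sampling a Fragment for All Its Contexts

Dropping one tuple from a fragment drops many join tuples at once. Their joint contribution to $\Sigma_J$ can have exponential rank, and we cannot compute it. The next lemma bounds it using one context.

**Lemma 4.3.** *Let $P$ be a weighted bag of tuples of a node $g$, and let $C$ be a weighted bag of contexts of $g$ with total weight $W>0$. Let $c_0$ be any context of $g$. Let $\tau(a)$ be the ridge leverage scores of $P\times\{c_0\}$, where $c_0$ has weight 1, at level $\nu=\lambda/(\gamma W)$. Then:*

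1. *$\Sigma_{\{a\}\times C}\preceq\tau(a)\,(\Sigma_{P\times C}+\lambda I)$ for every $a\in P$, taken with its weight.*
2. *$\sum_{a\in P}\tau(a)\le d_{\lambda/\gamma^2}(\Sigma_{P\times C})$.*

**Example 4.4.** In Example 2.1, take the kernel $\exp(-\sqrt{(a-a')^2+(u-u')^2})$ on areas $a$ and ratings $u$. It is not a product of an area kernel and a rating kernel. Yet for any one school, the flats of $F_z$ have Gram matrix $\exp(-|a-a'|)$. By the lemma, we may score the flats using this matrix alone, provided we divide $\lambda$ by the number of schools in $z$. □

K/BB processes the layers from the bottom up and replaces each node $g$ by a short weighted list $S_g$. The *current factorization* is $E$ with the replacements made so far.

```
fix one context c_g of every node g of E;   β := β(ε/(8L))
for j = 1, ..., L:
    compute the total weight W_g of the contexts of each node g
        of layer j in the current factorization
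    for each node g of layer j:
        if W_g = 0:  S_g := ∅;  continue
        P_g := the value of g, or the union or product of its children's lists
        run halve(P_g × {c_g}, λ/(γ W_g));  let σ be the final scores
        S_g := keep each a in P_g independently with probability
               p_a = min(1, 1.5 β σ(a)), and divide its weight by p_a
run halve(S_root, λ);  return a resampling of S_root with accuracy ε/8
```
**Figure 1: K/BB.**

The numbers $W_g$ take $O(s)$ operations per layer. First compute the total weight of each node from the bottom up. Then set $W_{\rm root}=1$ and go down. A union passes its $W$ to each child, and a product passes its $W$ times the weight of the other child. A node adds up what it receives.

## 5. K/SEP: SAMPLING FROM THE WHOLE JOIN

For separable kernels we can run **halve** on $J$ itself. By (3), the score is a linear combination of $M=O(r^2(1+|S|)^2)$ functions of the form $\prod_iu_i(t_i)$. The coefficients may be negative, but the score is positive.

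**Lemma 5.1.** *Let $\sigma$ be a linear combination of $M$ product functions that is positive on $J$. After $O(sM)$ operations we know $\sum_{t\in J}\sigma(t)$, and we can draw tuples with probability proportional to $\sigma$ using $O(nM\log s)$ operations each.*

K/SEP runs **halve**$(J,\lambda)$ and returns one more resampling with accuracy $\varepsilon/2$. It uses Lemma 5.1 in every round.

The Gaussian kernel with one bandwidth per feature has $r=1$. So do the kernel $e^{-\|x-x'\|_1}$ and the kernel $\prod_i(1+x_ix'_i)$ of all feature interactions. The interactions up to any given order have $r\le n+1$, by interpolating $\prod_i(1+zx_ix'_i)$ in $z$. Approximate separability is also enough.

**Proposition 5.2.** *Let $\xi=\min(1/2,\lambda/m^2)$.*

1. *Theorem 3.5 holds for every kernel that differs on $J\times J$ by at most $\xi$ from a given symmetric $r$-separable function.*
2. *Let $k=\int e^{-u\|x-x'\|^2}d\mu(u)$ for a probability measure $\mu$ on $[0,\infty)$. Let $U,\Lambda\ge1$ satisfy $\mu((U,\infty))\le\xi/3$ and $\|x-x'\|^2\le\Lambda$ on $J$. Then such a function exists with $r=O(\log(U\Lambda/\xi)\log(1/\xi))$. Its coefficients are one-dimensional integrals against $\mu$.*

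For a fixed Matérn or rational quadratic kernel, $\mu$ is an inverse gamma or a gamma distribution, so $U=\mathrm{poly}(1/\xi)$. Given those integrals, these kernels cost only further logarithmic factors.

## 6. LIMITS OF FACTORIZED KERNEL LEARNING

Say that an algorithm *learns sparsely* if, with probability at least $2/3$, it outputs a model $f=\sum_j\alpha_jk(z_j,\cdot)$ with at most $m/4$ centers $z_j$ and $\mathrm{Obj}(f)\le2\,\mathrm{OPT}$.

**Theorem 6.1.** *Consider algorithms that access the kernel only by evaluating it, and that learn sparsely.*

1. *On any join of $m$ distinct tuples with all labels 1, they need $m/5$ evaluations for kernels of rank two and $\lambda=1/8$.*
2. *For every power of two $q\ge2$ and every integer $b\ge\log_2q$, there is a factorization of size $\Theta(b)$ with $O(\log q)$ attributes on which they need $bq^3/10$ evaluations. This holds for kernels with distortion 1, unit diagonal and rank at most $4q+1$, and for $\lambda=1/(16q+4)$.*

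The first part shows that some assumption on the kernel is needed. The second is a bound of $\Omega(sd^3)$, which matches Theorem 3.4 up to logarithmic factors for constant $\varepsilon$. Its kernels have distortion 1 on the given factorization. We do not claim this bound for the subclass of shift-invariant kernels.

Explicit kernels do not remove the dependence on $d$.

**Theorem 6.2.** *For the kernel $e^{-\|x-x'\|^2/2}$ on $p$ features over star joins, with the query, the data and $\lambda$ in the input, it is NP-hard to estimate $\mathrm{OPT}$ within a factor $2^p$. Under the Strong Exponential Time Hypothesis, it cannot be done in time $d^{1-c}$ times a polynomial in the input length, for any $c>0$.*

The line that [1] draws between least squares and logistic regression is also a real one for kernels.

**Proposition 6.3.** *With the query, the data and $\lambda$ in the input, it is NP-hard to estimate $\min_f\sum_{t\in J}\ln(1+e^{-y_tf(t)})+\lambda\|f\|^2$ within any constant factor. This holds over star joins for $O(n)$-separable kernels of rank $O(n)$.*

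Both reductions use exponentially small $\lambda$. On the instances of Proposition 6.3, Theorem 3.5 handles the squared loss with polynomially many operations.

## 7. RELATED WORK

**Learning over joins.** The approach of [1] was extended to polynomial models and categorical features in [3]. Jayaram et al. [5] sketch joins for linear and ridge regression on explicit features. Yang et al. [6] reuse parts of Gaussian kernel computations across join tuples. Relational coresets have been built for clustering [8], and for continuous losses with an additive error that depends on the diameter of the data [7]. We know of no earlier relative-error algorithm for black-box shift-invariant kernels whose cost is polynomial in $s$, $d$ and $\log m$. Corollary 3.6 uses the decomposition computed by PANDA [4].

**Leverage score sampling.** Sampling kernel matrices by ridge leverage scores is due to Alaoui and Mahoney [10], and formula (3) appears in [11, 13]. Lemma 4.2 and the halving of the regularizer follow [13, 14]. Calandriello et al. [12] merge and resample along a tree of *unions* of flat data, and repeated resampling is analyzed in [15]. What is new in K/BB is the treatment of products and shared fragments through Lemma 4.3, and the resulting control of the effective dimension across layers. Kernels that test membership in hidden classes were used for flat lower bounds in [18].

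**Tensor methods.** Product kernels have tensor product feature maps, to which the sketches of Ahle et al. [16] apply. K/SEP is close to the exact leverage score sampler for Khatri–Rao products of Bharadwaj et al. [17], and Lemma 5.1 carries that kind of sampler over to factorizations. Bhattacharyya et al. [9] shrink weighted multisets of feature vectors from the bottom up along a tree, in order to estimate total variation distances. These methods rely on explicit multilinear structure, which K/BB does not have. Approximation by exponential sums, as in Proposition 5.2(2), is classical [19].

## 8. CONCLUSIONS AND FUTURE WORK

Approximate least squares learning over factorized joins does not require the model to distribute over the factorization. It suffices that the kernel treats all contexts of a fragment alike. The price is polynomial in the effective dimension, and for black-box kernels of distortion one we determined that polynomial for the number of evaluations.

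It remains open whether $\tilde O(sd)+\mathrm{poly}(d)$ evaluations suffice for shift-invariant kernels. We have not analyzed rounding errors or implemented the algorithms.

## APPENDIX

### A. PROOFS

We use the matrix Bernstein inequality [20, Theorem 1.4]. Let $X_i$ be independent, centered, symmetric $m\times m$ matrices with $\|X_i\|\le R$ and $\|\sum\mathbb EX_i^2\|\le v$. Then
$$\Pr\Big[\lambda_{\max}\Big(\sum X_i\Big)\ge\eta\Big]\le m\exp\Big(-\frac{\eta^2/2}{v+R\eta/3}\Big).$$

**Lemma A.1.** *Let $B\succ0$ and $0<\eta\le1$. Let $Y_i$ be independent, with $0\preceq Y_i\preceq B/\beta(\eta)$ and $\sum\mathbb EY_i\preceq B$. Then $\pm\sum(Y_i-\mathbb EY_i)\preceq\eta B$, except with probability $\delta/2$.*

*Proof.* Conjugate by $B^{-1/2}$ and apply the inequality to both signs with $R=v=1/\beta(\eta)$. The failure probability is at most $2m\exp(-3\beta(\eta)\eta^2/8)\le\delta/2$. □

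**Proof of Proposition 2.2.** We have $X(X+\nu I)^{-1}=I-\nu(X+\nu I)^{-1}$, and matrix inversion is order reversing and operator convex. This gives monotonicity and concavity. Subadditivity follows by adding $\operatorname{tr}X(X+Y+\nu I)^{-1}\le d_\nu(X)$ to the same bound for $Y$. The other claims are immediate from the eigenvalues. □

**Proof of Proposition 3.1.** (1) By the coreset property, $\mathcal L_S(f)+\lambda\|f\|^2$ lies in $(1\pm\varepsilon)\mathrm{Obj}(f)$ for all $f$. Its minimizer is $\sum_{z\in S}\alpha_zk(z,\cdot)$, where $(K_S+\lambda D_S^{-1})\alpha=y_S$.

(2) The linear map $T$ that sends $\phi(t)$ to $\phi'(t)$ for $t\in J$ is a well-defined contraction. For $f'$ in the space of $k'$, the function $T^*f'\in\mathcal H$ agrees with $f'$ on $J$ and has no larger norm. Apply the coreset property to it. Increasing $\lambda$ only increases the permitted error. □

**Proof of Proposition 3.3.** In the first case the attributes of the context contribute the constants $\Delta_i(v,v)$, so $K_{g,c}$ does not depend on $c$.

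In the second case let $G=[1+\langle a,a'\rangle]$ and $G_c=[1+\|c\|^2+\langle a,a'\rangle]$, where only feature attributes are counted. Then $G\preceq G_c\preceq(1+R^2)G$. By the Schur product theorem, entrywise $p$-th powers preserve the order of positive semidefinite matrices. □

**Proof of Lemma 4.1.** A feature map for $k^+$ is $\phi^+(t)=(\phi(t),\sqrt{2\kappa},\sqrt{2\kappa}\,y_t)$. If all labels vanish, test the approximation on $(f,0,0)$. Otherwise test it on $u=(f,0,-1/\sqrt{2\kappa})$, for which $\langle u,\phi^+(t)\rangle=f(t)-y_t$. The left sides of (1) and (2) are then at most $\frac\varepsilon2\big(\mathrm{Obj}(f)+\frac\lambda{2\kappa}\big)$.

Some tuple has $|y_t|=1$, and $f(t)^2\le\kappa\|f\|^2$. Hence
$$\mathrm{Obj}(f)\ge\min_z\big((z-1)^2+\lambda z^2/\kappa\big)=\frac\lambda{\kappa+\lambda}\ge\frac\lambda{2\kappa},$$
which gives (1) and (2).

The added kernel has rank at most two and is 2-separable. At a node whose schema contains the label, its Gram matrix does not depend on the context. At any other node it is $2\kappa(1+y_c^2)$ times the all-ones matrix, so it varies by a factor of at most two. □

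**Proof of Lemma 4.2.** Inverting $\frac12(\Sigma_P+\nu I)\preceq\Sigma_S+\nu I\preceq\frac32(\Sigma_P+\nu I)$ gives the first claim. It follows that $\tau_{\nu/2}\le2\tau_\nu\le3\sigma_{S,\nu}$.

Let $B=\Sigma_P+\frac\nu2I$. By (4), one draw contributes at most $(3Z/R)B\preceq B/\beta(\eta)$. The expected contributions sum to $\Sigma_P\preceq B$. Multiplying each contribution by $\rho(t)$ preserves both bounds. Apply Lemma A.1 with and without $\rho$. □

**Proof of Lemma 4.3.** Write $\Sigma_c=\sum_{a\in P}w_a\phi(a,c)\phi(a,c)^*$, so that $\Sigma_{P\times C}=\sum_{c\in C}w_c\Sigma_c$.

(1) Since $K_{g,c}\preceq\gamma K_{g,c_0}$, all real coefficients $\alpha_a$ satisfy
$$\Big\|\sum_a\alpha_a\phi(a,c)\Big\|^2\le\gamma\Big\|\sum_a\alpha_a\phi(a,c_0)\Big\|^2.$$
So there is a linear map $T_c$ with $T_c\phi(a,c_0)=\phi(a,c)$ and $T_cT_c^*\preceq\gamma I$, taken to be zero on the orthogonal complement of the vectors $\phi(a,c_0)$. By (4),
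$$w_a\phi(a,c_0)\phi(a,c_0)^*\preceq\tau(a)(\Sigma_{c_0}+\nu I).$$
Conjugating by $T_c$ gives
$$w_a\phi(a,c)\phi(a,c)^*\preceq\tau(a)(\Sigma_c+\gamma\nu I).$$
Multiply by $w_c$, sum over $C$, and use $\gamma\nu W=\lambda$.

(2) The nonzero eigenvalues of $\Sigma_c$ are those of the weighted Gram matrix $G_c$ of $P\times\{c\}$, and $G_{c_0}\preceq\gamma G_c$. Therefore, for every $c\in C$,
$$\sum_a\tau(a)=d_\nu(G_{c_0})\le d_\nu(\gamma G_c)=d_{\lambda/\gamma^2}(W\Sigma_c).$$
Average over $c$ with the probabilities $w_c/W$. By concavity, the average of the right side is at most $d_{\lambda/\gamma^2}(\sum_cw_c\Sigma_c)$. □

**Proof of Theorem 3.4.** Let $J_j$ be the weighted bag represented by the current factorization after layer $j$. Then $J_0=J$ and $J_L=S_{\rm root}$.

*The effect of one layer.* Let $C_g$ be the weighted bag of contexts of a node $g$ of layer $j$ just before that layer is processed. No derivation has two nodes in layer $j$. So the bags $C_g$ do not change while the layer is processed, and
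$$J_{j-1}=N\uplus\biguplus_gP_g\times C_g,\qquad J_j=N\uplus\biguplus_gS_g\times C_g,\tag{5}$$
where $N$ collects the derivations that avoid the layer.

*Two maximal inequalities.* Scores are positive even when a call of **halve** fails, so every $p_a$ is positive. By (5), the weight of each derivation in $J_j$ is a martingale in $j$. So are $w(J_j)$ and $\Sigma_{J_j}$. By concavity, $d_{\lambda/\gamma^2}(\Sigma_{J_j})$ is a nonnegative supermartingale.

A nonnegative supermartingale ever exceeds 100 times its initial value with probability at most $0.01$. Thus, with probability at least $0.98$,
$$w(J_j)\le100m\quad\text{and}\quad d_{\lambda/\gamma^2}(\Sigma_{J_j})\le100d\qquad\text{for all }j.\tag{6}$$

We now analyze layer $j$ conditionally on the past, assuming (6) for $J_{j-1}$.

*The scores.* Let $g$ have $W_g>0$, and put $\nu=\lambda/(\gamma W_g)$. By (5), $w(P_g)W_g\le100m$. Hence
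$$\operatorname{tr}\Sigma_{P_g\times\{c_g\}}\le5\kappa\,w(P_g)\le2^h\nu,$$
so **halve** starts correctly. Unless one of its $h$ rounds fails, $\tau(a)\le1.5\,\sigma(a)\le3\tau(a)$ for all $a\in P_g$. Since $\Sigma_{P_g\times C_g}\preceq\Sigma_{J_{j-1}}$, Lemma 4.3(2) gives
$$\sum_{a\in P_g}\tau(a)\le100d.\tag{7}$$

*The error.* Condition on correct scores at all nodes of the layer, and put $B=\Sigma_{J_{j-1}}+\lambda I$. For each pair $(g,a)$ with $p_a<1$, let $Y_{g,a}=p_a^{-1}\Sigma_{\{a\}\times C_g}$ if $a$ is kept, and $Y_{g,a}=0$ otherwise. These variables are independent. By Lemma 4.3(1),
$$Y_{g,a}\preceq\frac{\tau(a)}{p_a}B\preceq\frac B\beta .$$
By (5), their expectations sum to at most $B$, and $\Sigma_{J_j}-\Sigma_{J_{j-1}}=\sum(Y_{g,a}-\mathbb EY_{g,a})$. The versions weighted by $\rho$ obey the same bounds. By Lemma A.1, $J_j$ is an $(\varepsilon/(8L),\lambda)$-approximation of $J_{j-1}$, except with probability $\delta$.

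*The list sizes.* By (7), $|S_g|$ is a sum of independent indicators with mean at most $300\beta d$. By the Chernoff bound, it exceeds $\ell=1800\beta d$ with probability at most $2^{-\ell}\le\delta$. Note that $\ell=\tilde O(n^2d/\varepsilon^2)$.

*The output.* By (6), $\operatorname{tr}\Sigma_{J_L}\le2^h\lambda$ and $d_\lambda(\Sigma_{J_L})\le100d$. Unless one of the last $h+1$ resamplings fails, the output has size $\tilde O(d/\varepsilon^2)$ and is an $(\varepsilon/8,\lambda)$-approximation of $J_L$.

We have listed at most $s(h+1)+L+h+1\le(s+1)(h+2)$ failure events. Each has conditional probability at most $\delta$ if nothing went wrong before it. So everything succeeds with probability at least $0.97$. The composed error is
$$(1+\varepsilon/(8L))^L(1+\varepsilon/8)-1\le e^{\varepsilon/4}-1\le\varepsilon/2,$$
and Lemma 4.1 gives (1) and (2).

*The cost.* A union has at most $\ell$ candidates per child, and a product has at most $\ell^2$ candidates. So $\sum_g|P_g|\le s\ell^2$. Candidates are stored as pointers to their parts and are written out only as arguments of the kernel. By (7), **halve** spends $\tilde O(d)$ evaluations and $\tilde O(d^2)$ operations per candidate. Computing the $c_g$ and $W_g$ takes $O(sn)$ operations. □

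**Proof of Lemma 5.1.** Write $\sigma(t)=\langle v,u(t)\rangle$ with $u(t)\in\mathbb R^M$ and $u(t)_l=\prod_iu_{l,i}(t_i)$. For a partial tuple, take the product over its own attributes.

Compute $V_g=\sum_{a\in[\![g]\!]}u(a)$ from the bottom up. A product node takes the entrywise product $\odot$ of its children's vectors. A union node adds them and stores the prefix sums. The total score is $\langle v,V_{\rm root}\rangle$.

We define a procedure draw$(g,v')$ for vectors $v'$ with $\langle v',u(a)\rangle>0$ on $[\![g]\!]$. It returns $a$ and $u(a)$ with probability $\langle v',u(a)\rangle/\langle v',V_g\rangle$.

- At a value node, return the value.
- At a union, choose a child $g'$ with probability proportional to $\langle v',V_{g'}\rangle$, by binary search on the prefix sums, and recurse.
- At a product $g_1\times g_2$, obtain $a_1$ from draw$(g_1,v'\odot V_{g_2})$, and then $a_2$ from draw$(g_2,v'\odot u(a_1))$.

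In the last case, the two calls sample the marginal and the conditional distribution, and both satisfy the positivity requirement. The call draw$(\mathrm{root},v)$ visits at most $L$ nodes and spends $O(M\log s)$ operations at each. □

**Proof of Theorem 3.5.** We have $\operatorname{tr}\Sigma_J\le5m\kappa\le2^h\lambda$. By Lemma 4.2, all $h+1$ resamplings succeed with probability at least $0.99$. The output is then an $(\varepsilon/2,\lambda)$-approximation of $J$, and Lemma 4.1 applies.

Every bag used to define scores has size $\tilde O(d)$, so $M=\tilde O(r^2d^2)$. The coefficients in (3) take $\tilde O(nrd^2+d^3+M)$ operations. Each round makes $\tilde O(d/\varepsilon^2)$ draws. Lemma 5.1 gives the stated total. □

**Proof of Corollary 3.6.** We use the construction behind the submodular width bound in [4, Section 6]. In time $\tilde O(|\mathbf D|^{subw(Q)})$ it computes relations for the bags of each of $p=O(1)$ tree decompositions, such that $Q(\mathbf D)$ is the set union of the $p$ resulting acyclic joins.

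Factorize the nonempty ones [2] and put a union on top. The result has size $\tilde O(|\mathbf D|^{subw(Q)})$. It represents a bag $J'$ in which each $t\in J$ has a multiplicity $\mu(t)\in[1,p]$, computable by lookups.

Since $\Sigma_{J'}\preceq p\Sigma_J$, the effective dimension grows by a factor of at most $p$. The same holds for the objective. Run the appropriate algorithm on $J'$ with accuracy $\varepsilon/(3p)$, and divide each output weight by $\mu(t)$. By (2) with $\rho=1/\mu$, this gives an $(\varepsilon/3)$-coreset of $J$. Apply Proposition 3.1(1). □

**Proof of Proposition 5.2.** (1) Let $\tilde k$ be the given function, and put $k'=\tilde k+m\xi\cdot\mathbf 1[t=t']$. The equality test is a product, so $k'$ is $(r+1)$-separable.

On the distinct tuples of $J$, the matrix of $\tilde k-k$ has spectral norm at most $m\xi$. So $k'-k$ is positive semidefinite on $J$. Its trace over $J$ is at most $m(\xi+m\xi)\le2\lambda$, so the effective dimension grows by at most 2. Apply Theorem 3.5 to $k'$, and then Proposition 3.1(2).

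(2) Put $z=\|x-x'\|^2$. Drop the range $u>U$, and replace $e^{-uz}$ by 1 for $u\le\xi/(3\Lambda)$. Each step costs at most $\xi/3$.

Cover the remaining range by $O(\log(U\Lambda/\xi))$ intervals $(v,2v]$. On each, interpolate $u\mapsto e^{-uz}$ at $p$ Chebyshev nodes $u_i$. For all $z\ge0$, the error is at most
$$2(v/4)^p\,\frac{z^pe^{-vz}}{p!}\le2\cdot4^{-p}.$$
Choose $p=O(\log(1/\xi))$ to make this at most $\xi/3$. Integrating against $\mu$ gives a linear combination of the product kernels $e^{-u_iz}$. □

**Proof of Theorem 6.1.** In both parts all labels are 1, the tuples are colored, and $k(t,t')$ is 1 for equal colors and 0 otherwise. One uniformly random tuple $t^*$ has a color of its own.

The constant function 1 has squared norm equal to the number of colors used. With the stated $\lambda$, this gives $\mathrm{OPT}\le1/4$. A model without the center $t^*$ has $f(t^*)=0$, and so has objective at least 1. The algorithm must therefore include $t^*$ among its centers. By averaging, we may assume that it is deterministic. Let it make at most $T$ evaluations.

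(1) Give all other tuples the same color. Consider the run in which every answer is 1. It touches at most $2T$ tuples and outputs at most $m/4$ centers. The algorithm succeeds only if $t^*$ is among these tuples. So $2T+m/4\ge2m/3$, and $T\ge m/5$.

(2) Let $G_A$ and $G_B$ each be a product of $\log_2q$ unions of two values, on disjoint attributes. Take
$$E=\langle Y:1\rangle\times\bigcup_{i=1}^b\big((\langle I:i\rangle\times G_A)\times G_B\big),$$
with $G_A$ and $G_B$ shared. Its size is $\Theta(b)$. Its $m=bq^2$ tuples are the cells of $b$ grids of side $q$.

Color the grids uniformly at random with $4q$ colors, subject to no color repeating in a row or a column of a grid. Then recolor an independently chosen uniform cell $t^*$ with a new color.

*Distortion.* Consider a node within $G_A$ or $G_B$, or a node $\langle I:i\rangle\times G_A$. In any context, its tuples lie in one row or one column, so $K_{g,c}$ is the identity. Value nodes have $K_{g,c}=(1)$. Every remaining node has only one context. Hence the distortion is 1.

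*The run before recoloring.* Run the algorithm for at most $T$ evaluations on the original coloring. We may ignore evaluations of a cell against itself. Call a cell *fresh* if it has taken part in fewer than $q$ evaluations and all of them returned 0.

Suppose the next evaluation involves a fresh cell. Condition on all previous answers and on the colors of all other cells. The color of the fresh cell is then uniform among the colors not excluded by its row, its column, or its previous evaluations. Fewer than $3q$ colors are excluded. So the answer is 1 with probability at most $1/q$.

In expectation, at most $2T/q$ cells therefore stop being fresh through an answer 1. At most $2T/q$ further cells reach $q$ evaluations.

*The run after recoloring.* If $t^*$ is fresh at the end of the first run, recoloring it changes no answer, and hence does not change the output. Since $t^*$ is independent of the first run, the success probability is at most $(4T/q+m/4)/m$. For this to be at least $2/3$, we need $T\ge5mq/48\ge bq^3/10$. □

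**Proof of Theorem 6.2.** We reduce from Hitting Set. Let $F_1,\dots,F_b$ be nonempty subsets of $[p]$, where $p\ge2$, and let $\ell$ be the least size of a set meeting all of them. Put $\theta=2^{-4p}$ and $\lambda=\theta^{2p}2^{-4p-7}$.

For each $j$, the dataset contains all points of $\{0,\theta\}^p$ that vanish on $F_j$, with label 0. It also contains the point $\theta\mathbf 1$, with label 1. This union of $b+1$ products is a star join $R_0(I,Y)\bowtie R_1(I,X_1)\bowtie\dots\bowtie R_p(I,X_p)$ with $O(bp)$ input tuples.

The space $\mathcal H$ consists of the functions $f=e^{-\|x\|^2/2}g$ with $g=\sum_\alpha c_\alpha x^\alpha$ and $\|f\|^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty$ [21].

*Upper bound.* For a smallest hitting set $U$, the choice $g=e^{p\theta^2/2}\theta^{-\ell}\prod_{i\in U}x_i$ fits all labels. So $\mathrm{OPT}\le2\lambda\theta^{-2\ell}$.

*Lower bound.* By the upper bound, every residual of the optimal $f$ is at most $\zeta=\sqrt{2\lambda}\,\theta^{-p}=2^{-2p-3}$ in absolute value. For $U\subseteq[p]$, let
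$$\hat g(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}g(\theta\mathbf 1_V)=\sum_{\operatorname{supp}\alpha=U}c_\alpha\theta^{|\alpha|}.$$

- If $|U|<\ell$, no $V\subseteq U$ is a hitting set. Each $\theta\mathbf 1_V$ then has label 0, so $|\hat g(U)|\le2^{p+1}\zeta$.
- If $|U|\ge\ell$, the Cauchy–Schwarz inequality gives $|\hat g(U)|\le\|f\|(e^{\theta^2}-1)^{|U|/2}\le\|f\|(2\theta)^\ell$.

Therefore
$$1-\zeta\le g(\theta\mathbf 1)=\sum_U\hat g(U)\le\tfrac14+4^p\theta^\ell\|f\|,$$
which gives $\|f\|\ge4^{-p}\theta^{-\ell}/2$. Altogether,
$$2^{-4p-2}\,\theta^{-2\ell}\le\mathrm{OPT}/\lambda\le2\,\theta^{-2\ell}.$$

Since $\theta^{-2}=2^{8p}>2^{2p}\cdot2^{4p+3}$, an estimate within a factor $2^p$ determines $\ell$. All numbers have $O(p^2)$ bits, so the problem is NP-hard.

There are at most $2^p$ distinct feature vectors, so $d\le2^p+1$. Under the Strong Exponential Time Hypothesis, Hitting Set has no algorithm with running time $2^{(1-c)p}\,\mathrm{poly}(b,p)$ for any $c>0$ [22]. □

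**Proof of Proposition 6.3.** It is NP-complete to decide whether a rational vector $M$ lies in the correlation polytope $\operatorname{conv}\{(x_ix_j)_{i\le j}:x\in\{0,1\}^p\}$ [23].

Use the attributes $x_i$ and $u_{ij}$ for $i\le j$. Take the kernel with feature map $(1,(x_ix_j+u_{ij})_{i\le j})$. It has rank $O(p^2)=O(n)$ and is $O(n)$-separable. The dataset consists of the points $(x,0)$ for $x\in\{0,1\}^p$, with label $+1$, and the point $(0,M)$, with label $-1$. This is a star join on a key with two values.

If $M$ lies in the polytope, the value of any $f$ at the negative example is a convex combination of its values at the positive ones. Some example then has $y_tf(t)\le0$, so the objective is at least $\ln2$.

Otherwise, $M$ violates a facet inequality whose integer coefficients have polynomially many bits. Shifting and scaling this inequality gives a function $f$ with $y_tf(t)\ge2p+2$ on all examples and $\|f\|^2\le2^N$, where $N$ is a fixed polynomial in the input length. For $\lambda=2^{-N-p-1}$, its objective is at most
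$$(2^p+1)e^{-2p-2}+2^{-p-1}\le2^{-p}.$$
For large $p$, a constant-factor estimate distinguishes the two cases. □
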